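\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lem}{\sc Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{\sc Remark}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\itshape Minimax rates for testing the equality of two transformations of random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two signals pass through two unknown increasing transformations, and we ask whether these transformations coincide. The input distributions are either known (Case 1) or sampled (Case 2). Boutahar and Pommeret gave an asymptotic test that compares the transformations at one point. We construct a global rank test that holds its level for all sample sizes and all continuous distributions. For densities of H\"older smoothness $s$, we determine, up to logarithmic factors, the smallest detectable total variation distance from the null hypothesis. With $n$ observations per sample it is $n^{-2s/(4s+1)}$ for large $s$, but it becomes $n^{-s/(s+1)}$ for $s<1/2$ in Case 1 and $n^{-3s/(4s+3)}$ for $s<3/4$ in Case 2. Our test attains these rates without knowing $s$, and the lower bounds apply to all tests.
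\end{abstract}

\section{Introduction}

A classical way to compare two distributions is to study the increasing map that carries one onto the other (see Doksum \cite{dok} and Doksum and Sievers \cite{ds}). Such a map also describes a signal $Y$ that is distorted and then recorded as $X$. With two signals the model is
\begin{equation}\label{model}
X\stackrel{D}{=}g(Y),\qquad \tilde X\stackrel{D}{=}\tilde g(\tilde Y),
\end{equation}
where $g$ and $\tilde g$ are unknown, continuous and increasing. Boutahar and Pommeret \cite{bp1} proposed to test
\begin{equation}\label{hyp}
H_0:g=\tilde g\qquad\text{against}\qquad H_1:g\neq\tilde g
\end{equation}
from samples of the outputs $X$ and $\tilde X$, in two situations.
\begin{itemize}
\item[\emph{Case 1}] The laws of the inputs $Y$ and $\tilde Y$ are given.
\item[\emph{Case 2}] The inputs are accessible only through two further independent samples.
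\end{itemize}
Their statistics are studentized squares of $\widehat g(y)-\widehat{\tilde g}(y)$ at a chosen point $y$. For continuously differentiable positive densities, they show that the null limit is $\chi^2_1$, that differences $|g(y)-\tilde g(y)|\gg n^{-1/2}$ are detected, and that differences of smaller order are not. The published version \cite{bp2} obtains a normal limit in Case 1 and a convolution of exponential laws in Case 2, and studies contiguous alternatives.

The same hypothesis occurs elsewhere. It is the hypothesis of no treatment effect in the changes-in-changes model of Athey and Imbens \cite{ai}; see Bhattacharjee \emph{et al.} \cite{blx} for a recent test. It also says that two ROC curves are equal, a question studied by Venkatraman \cite{ven} and Antoch \emph{et al.} \cite{aps}. Minimax theory is available for simpler problems. When no transformation has to be estimated, the separation rate for densities of smoothness $s$ is $n^{-2s/(4s+1)}$ (Ingster \cite{ing}, Arias-Castro \emph{et al.} \cite{ac}). For two curves in white noise that differ by an unknown translation, Collier \cite{col} found this rate again, up to a logarithm. We know of no corresponding result when the nuisance is a whole increasing function, as in (\ref{hyp}).

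In this paper we find the minimax rate for (\ref{hyp}). Let $P$ denote the quadruple of the laws of $X,\tilde X,Y,\tilde Y$. For laws on $[0,1]$, we measure the departure from $H_0$ by
\begin{equation}\label{dist}
d(P)=\inf_{\gamma}\big\{\TV(X,\gamma(Y))+\TV(\tilde X,\gamma(\tilde Y))\big\},
\end{equation}
where $\TV$ is the total variation distance between laws and $\gamma$ ranges over the increasing bijections of $[0,1]$. By the triangle inequality, $d(P)$ is the distance from $P$ to the quadruples linked by a common $\gamma$, in the sum of the four total variation distances. For output samples of size $n$ and input samples of size $n'\ge n$, put
\begin{equation}\label{rate}
\rho=\max\Big\{n^{-\frac{2s}{4s+1}},\ n^{-\frac{s}{s+1}},\ (n^2n')^{-\frac{s}{4s+3}}\Big\},
\end{equation}
the last term being omitted in Case 1. We prove three statements.
\begin{itemize}
\item Our test has level $\alpha$ for every sample size and all continuous distributions.
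\item It detects the differences $|g(y)-\tilde g(y)|\gg n^{-1/2}$, with no need to choose $y$. For every $s>0$, it also detects uniformly all $s$-smooth alternatives with $d(P)\ge\rho\log n$. Some of these satisfy $\sup|g-\tilde g|\ll n^{-1/2}$.
\item No test detects uniformly the $s$-smooth alternatives with $d(P)\ge\rho(\log n)^{-7}$.
\end{itemize}
The last two terms of (\ref{rate}) are the main novelty. Informally, ranks locate an observation up to an error that drifts like a Brownian bridge of size $n^{-1/2}$. Features of width $h$ therefore stay aligned only over stretches of length about $nh^2$. When $h\ll n^{-1/2}$, the alignment must be found again on each stretch, and this search has an unavoidable polynomial cost.

Several ingredients are borrowed. The search over alignments is a form of dynamic time warping (Sakoe and Chiba \cite{sc}), and the calibration is the exchangeability argument behind Monte Carlo tests (Dwass \cite{dw}). The coarse part of the test compares empirical ROC curves (see Hsieh and Turnbull \cite{ht}). The lower bound belongs to the family of moment matching arguments (Lepski \emph{et al.} \cite{lns}). Hiding an oscillating signal behind random displacements is an idea found in multi-reference alignment (Bandeira \emph{et al.} \cite{bnr}) and in trace reconstruction (Rivkin \emph{et al.} \cite{rvv}).

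Sections 2.1 and 2.2 define the test and establish its level in the two cases. Section 2.3 studies its power, and Section 2.4 proves the lower bound. Section 3 gives examples and lists what remains open.

\section{The test statistic}

Fix $\alpha\in(0,1)$. We use two assumptions, the second one only for the minimax results.
\begin{itemize}
\item $(A_1)$ The samples are i.i.d.\ and mutually independent, and the distribution functions $F_X$, $F_{\tilde X}$, $F_Y$, $F_{\tilde Y}$ are continuous.
\item $(A_2)$ $P\in\cP(s,L)$ for some $s>0$ and $L>1$. This means that each of the four laws has a density $f$ on $[0,1]$ with $f\ge1/L$ and $\|f\|_s\le L$.
\end{itemize}
Here, with $s_0=\lceil s\rceil-1$, the norm $\|f\|_s$ is the maximum of $\sup|f^{(i)}|$ for $0\le i\le s_0$ and of the H\"older constant of order $s-s_0$ of $f^{(s_0)}$. The letters $c,C$ denote positive constants that depend only on $s,L,\alpha$.

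\subsection{Case 1: known input distributions}

We observe $n\ge2$ copies of each output, and we simulate $n'=n^2$ copies of each input. For $n'\ge n^2$ the last term of (\ref{rate}) is smaller than the second, so this choice of $n'$ gives the value of $\rho$ announced for Case 1. The construction below uses only the inequality $n'\ge n$.

\paragraph{A coarse comparison.}
Put $M_X=(F_X+F_{\tilde X})/2$ and
\[
\Gamma_X(u)=\tfrac12(F_X-F_{\tilde X})(M_X^{-1}(u)),\qquad 0<u<1 .
\]
The function $\Gamma_X$ is $1$-Lipschitz and $\Gamma_X\circ M_X=(F_X-F_{\tilde X})/2$. Define $M_Y,\Gamma_Y$ in the same way. Let $\widehat M_X,\widehat\Gamma_X,\widehat\Gamma_Y$ be the empirical versions, each based on $n$ observations per sample, and set $T_0=\sup_u|\widehat\Gamma_X(u)-\widehat\Gamma_Y(u)|$.

\paragraph{Words.}
An \emph{output word} of length $M$ is built from $M$ copies of $X$ and $M$ copies of $\tilde X$. Toss $M$ fair signs. Attach an unused copy of $X$ to each $+1$ and an unused copy of $\tilde X$ to each $-1$. Sort the attached values, and record the signs in that order. \emph{Input words} are built likewise from $Y$ and $\tilde Y$.

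Let $B=\lceil\log_2(2\alpha^{-1}\log_2n)\rceil$. Let $N$ and $N'$ be the largest powers of two not exceeding $n/(2B)$ and $n'/2$. From disjoint groups of observations, form output words $e^X_1,\dots,e^X_B$ and input words $e^Y_1,\dots,e^Y_B$ of length $N$, and one more input word $e^*$ of length $N'$, called the \emph{reference}.

\paragraph{A fine comparison.}
Put $\lambda=16\log N$. A power of two $K$ is \emph{admissible} if $16\le K\le N/(16\lambda)$; if $N<2$, no $K$ is admissible. For admissible $K$ set
\[
m=N/K,\qquad m'=N'/K,\qquad q=\text{largest power of two}\le\min(K,m/\lambda),\qquad R=K/q .
\]
Note that $q\ge16$. Cut a word $e$ of length $N$ into $K$ consecutive \emph{bins} of $m$ signs. Let $A_{k1}$ and $A_{k2}$ be the means of the signs at odd and at even places of bin $k$. Define $A^*_{k1},A^*_{k2}$ in the same way from the reference, with bins of $m'$ signs. Group the bins into $R$ consecutive \emph{blocks} of $q$ bins.

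A \emph{path} is a sequence of integers $j=(j_1,\dots,j_R)$ with $j_1=j_R=0$ and $|j_{b+1}-j_b|\le8$. For $k$ in block $b$, put $\pi(k)=k+j_b$. Since $|j_b|\le8\min(b-1,R-b)$ and $q\ge16$, we have $1\le\pi(k)\le K$. Our statistic is
\begin{equation}\label{stat}
T_K(e)=\min_j\Delta_j,\qquad
\Delta_j=\frac1K\sum_{k=1}^K\big(A_{k1}-A^*_{\pi(k)1}\big)\big(A_{k2}-A^*_{\pi(k)2}\big).
\end{equation}
The minimum is computed by dynamic programming over the blocks. We reject $H_0$ if
\begin{equation}\label{rule1}
T_0>4\sqrt{\frac{\log(16/\alpha)}{2n}}+\frac1n ,
\end{equation}
or if, for some admissible $K$,
\begin{equation}\label{rule2}
\min_{i\le B}T_K(e^X_i)>\max_{i\le B}T_K(e^Y_i).
\end{equation}
The test depends neither on $s$ nor on $L$.

\begin{prop}\label{level1}
Assume $(A_1)$. In Case 1, under $H_0$, the test rejects with probability at most $\alpha$, for every $n\ge2$.
\end{prop}

\begin{proof}
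By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{mas}, an empirical distribution function based on $n$ observations is uniformly within $x$ of the true one, except with probability $2e^{-2nx^2}$. Suppose this holds for the four samples. Then $|M_X(\widehat M_X^{-1}(u))-u|\le x+1/(2n)$, so that $|\widehat\Gamma_X-\Gamma_X|\le2x+1/(2n)$, and the same is true for $Y$. Hence, whether or not $H_0$ holds,
\begin{equation}\label{dkw}
\Pp\Big(\big|T_0-\sup|\Gamma_X-\Gamma_Y|\big|>4x+1/n\Big)\le8e^{-2nx^2}.
\end{equation}
Under $H_0$ we have $F_X\circ g=F_Y$ and $F_{\tilde X}\circ g=F_{\tilde Y}$, whence $\Gamma_X=\Gamma_Y$. So (\ref{rule1}) has probability at most $\alpha/2$.

Under $H_0$ the common transformation preserves order, and ties have probability zero. Input and output words of the same length thus have the same law. Given $e^*$, the $2B$ scores in (\ref{rule2}) are therefore i.i.d. For each set of $B$ scores, consider the event that they all strictly exceed the other $B$. These $\binom{2B}{B}\ge2^B$ events are disjoint and equally likely. So (\ref{rule2}) has probability at most $2^{-B}\le\alpha/(2\log_2n)$ for each $K$, and there are at most $\log_2n$ admissible values of $K$.
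\end{proof}

\subsection{Case 2: unknown input distributions}

Let $n$ be the smaller of the two output sample sizes, and $n'$ the smaller of the two input sample sizes. If $n>n'$, we exchange the roles of inputs and outputs; this changes neither $d(P)$ nor $\cP(s,L)$. We may thus assume $2\le n\le n'$, and no other relation between the sizes is needed. We apply the test (\ref{rule1})--(\ref{rule2}) with the observed inputs in place of the simulated ones.

\begin{prop}\label{level2}
Assume $(A_1)$. In Case 2, under $H_0$, the test rejects with probability at most $\alpha$, for all $n'\ge n\ge2$.
\end{prop}

\begin{proof}
The proof of Proposition \ref{level1} uses only the independence of the samples, the equality $\Gamma_X=\Gamma_Y$, and the equality in law of input and output words. All three hold here, and they are symmetric in inputs and outputs.
\end{proof}

\subsection{Behaviour of the test under $H_1$}

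All limits are taken as $n\to\infty$. The size $n'\ge n$ and the distributions may depend on $n$.

\begin{prop}\label{power}
Assume $(A_1)$. The following holds in both cases.

\noindent a. General alternatives. The power tends to one if $\sqrt n\sup|\Gamma_X-\Gamma_Y|\to\infty$. This is so if $\sqrt n\,|g(y)-\tilde g(y)|\to\infty$ for some $y=y_n$ and if, for a fixed $a>0$, the variables $X$ and $\tilde X$ have densities at least $a$ within distance $a$ of $g(y)$ and $\tilde g(y)$, respectively.

\noindent b. Smooth alternatives. For all $s>0$ and $L>1$,
\[
\inf\big\{\Pp(\text{the test rejects}):\ P\in\cP(s,L),\ d(P)\ge\rho\log n\big\}\longrightarrow1 .
\]
\end{prop}

\begin{proof}[Proof of a]
The first claim follows from (\ref{dkw}). For the second, put $u=M_Y(y)$ and $x=M_X^{-1}(u)$. Then $F_X(x)=u+\Gamma_X(u)$ and $F_X(g(y))=u+\Gamma_Y(u)$. Likewise $F_{\tilde X}(x)=u-\Gamma_X(u)$ and $F_{\tilde X}(\tilde g(y))=u-\Gamma_Y(u)$. One of $g(y),\tilde g(y)$ lies at distance at least $|g(y)-\tilde g(y)|/2$ from $x$. Hence $|\Gamma_X(u)-\Gamma_Y(u)|\ge a\min\{a,|g(y)-\tilde g(y)|/2\}$.
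\end{proof}

For part b, assume $(A_2)$ and put
\[
\eta_X=\frac{f_X-f_{\tilde X}}{f_X+f_{\tilde X}}\circ M_X^{-1},\qquad
\eta_Y=\frac{f_Y-f_{\tilde Y}}{f_Y+f_{\tilde Y}}\circ M_Y^{-1}.
\]
The chain rule gives $\|\eta_X\|_s,\|\eta_Y\|_s\le C$. The variables $M_X(X)$ and $M_X(\tilde X)$ have densities $1+\eta_X$ and $1-\eta_X$. Apply $M_X$ to the sorted values behind an output word of length $M$. We obtain uniform order statistics $U_1<\dots<U_M$, which we call the \emph{positions} of the word. Given the positions, the signs are independent with means $\eta_X(U_i)$. The same holds for input words, with $M_Y$ and $\eta_Y$. Write $I_k=[(k-1)/K,k/K]$. We need three lemmas.

\begin{lem}\label{lemd}
If $v,w$ are increasing piecewise linear bijections of $[0,1]$, then
\[
d(P)\le\|v'-w'\|_1+\|v'\|_\infty\,\|\eta_X\circ v-\eta_Y\circ w\|_1 .
\]
\end{lem}

\begin{proof}
Take $\gamma=M_X^{-1}\circ v\circ w^{-1}\circ M_Y$ in (\ref{dist}). After the change of variable $v^{-1}\circ M_X$, the two distances are half the $L^1$ norms of
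\[
(1\pm\eta_X\circ v)v'-(1\pm\eta_Y\circ w)w'=(1\pm\eta_Y\circ w)(v'-w')\pm v'(\eta_X\circ v-\eta_Y\circ w).
\]
Add them, using $|\eta_Y|\le1$.
\end{proof}

\begin{lem}\label{lempos}
Let $K$ be admissible, and consider a word of length $M\in\{N,N'\}$. With probability at least $1-CN^{-2}$:
\begin{itemize}
\item[(i)] $\max_i|U_i-i/M|\le\sqrt{\lambda/N}$;
\item[(ii)] there is an increasing bijection $v$ of $[0,1]$, linear on each $[(b-1)/R,b/R]$, such that $|v'-1|\le1/q$, and $|U_i-v(t)|\le6/K$ whenever $i$ is in bin $k$ and $t\in I_k$.
\end{itemize}
\end{lem}

\begin{proof}
Part (i) is the DKW inequality. For (ii), put $V_0=0$, $V_K=1$, and $V_k=U_{kM/K}$ for $0<k<K$. Let $0<k'-k\le q$ and $l=(k'-k)M/K$. The gap $V_{k'}-V_k$ has the law of $U_l$ or of $U_{l+1}$, where $U_{M+1}=1$. By the Chernoff and Bernstein bounds for binomial variables, each of $\Pp(U_{l+1}>l/M+x)$ and $\Pp(U_l<l/M-x)$ is at most $\exp\{-Mx^2/(2(l/M+x))\}$. For $x=1/K$ this is at most $e^{-m/(4q)}\le e^{-\lambda/4}=N^{-4}$. So, except with probability $2N^{-2}$,
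\[
|V_{k'}-V_k-(k'-k)/K|\le1/K\qquad\text{whenever }|k'-k|\le q .
\]
Let $v$ interpolate linearly the values $v(b/R)=V_{bq}$, $0\le b\le R$. Then $|v'-1|\le1/q$ and $|v(k/K)-V_k|\le2/K$ for all $k$. The positions in bin $k$ lie in $[V_{k-1},V_k]$, which has length at most $2/K$, and $v$ varies by at most $2/K$ on $I_k$.
\end{proof}

Now fix a word $e$ of length $N$, and condition on the positions of $e$ and $e^*$. For a path $j$, let $\mu_{ki}$ be the conditional mean of $A_{ki}-A^*_{\pi(k)i}$, for $i=1,2$, and put
\[
\delta_j^2=\frac1{2K}\sum_{k=1}^K(\mu_{k1}^2+\mu_{k2}^2),\qquad
r=\frac{\lambda+\sqrt{\lambda K}}{N}+\Big(\frac{\lambda K}{N}\Big)^2+\frac{\lambda K^{3/2}}{N\sqrt{N'}} .
\]

\begin{lem}\label{lemnoise}
With conditional probability at least $1-CN^{-2}$, all paths $j$ satisfy
\[
\Big|\Delta_j-\frac1K\sum_{k=1}^K\mu_{k1}\mu_{k2}\Big|\le\frac12\delta_j^2+Cr .
\]
\end{lem}

\begin{proof}
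Let $\xi_{ki}$ and $\xi^*_{ki}$ be $A_{ki}$ and $A^*_{ki}$ minus their conditional means. These variables are independent and sub-Gaussian, with variance parameters $2/m$ and $2/m'\le2/m$. We use Bernstein's inequality in the following form \cite[Lemma 2.7.7 and Theorem 2.8.1]{ver}. If $Z_1,Z_1',\dots,Z_l,Z_l'$ are independent, centred and sub-Gaussian, with parameters $\sigma^2$ for the $Z_i$ and $\sigma'^2$ for the $Z_i'$, then $|\sum_iZ_iZ_i'|\le C\sigma\sigma'(\sqrt{l\lambda}+\lambda)$ except with probability $2e^{-\lambda}$.

Expand the products in (\ref{stat}). The sum $\sum_{k\le K}\xi_{k1}\xi_{k2}$ does not depend on the path, and its absolute value is at most $C(\sqrt{K\lambda}+\lambda)/m$. We treat the other random terms block by block. Fix a block $b$ and a value of $j_b$. Within the block the indices $\pi(k)$ are distinct. Each of the three sums over the block of
\[
\xi_{k1}\xi^*_{\pi(k)2},\qquad \xi^*_{\pi(k)1}\xi_{k2},\qquad \xi^*_{\pi(k)1}\xi^*_{\pi(k)2}
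\]
is therefore bounded by $C(\sqrt{q\lambda}+\lambda)/\sqrt{mm'}$. Let $S$ be the sum of $\mu_{k1}^2+\mu_{k2}^2$ over the block. The terms linear in $\xi,\xi^*$ add up to a sub-Gaussian variable with parameter at most $4S/m$, which is bounded by $\sqrt{8\lambda S/m}\le S/4+8\lambda/m$.

Each of these bounds fails with probability at most $2e^{-\lambda}=2N^{-16}$, and there are at most $2K^2$ pairs $(b,j_b)$. So they all hold together with the required probability. Summing over the $K/q$ blocks and dividing by $K$, we get the bound
\[
\frac12\delta_j^2+C\Big(\frac{\lambda}{mq}+\frac{\sqrt{\lambda K}}{N}+\sqrt{\frac{\lambda}{qmm'}}\Big).
\]
Finally $1/q\le1/K+2\lambda/m$, which shows that the bracket is at most $Cr$.
\end{proof}

\begin{proof}[Proof of b]
Put $\varrho=\rho\log n$ and $h_*=\rho^{1/s}$. By (\ref{rate}),
\[
\frac1{n\sqrt{h_*}}\le\rho^2,\qquad\frac1{nh_*}\le\rho,\qquad\frac1{n\sqrt{n'}\,h_*^{3/2}}\le\rho^2 .
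\]
Choose a power of two $K\asymp1/(h_*\sqrt{\log n})$ if $s\le1$, and $K\asymp1/h_*=n^{2/(4s+1)}$ if $s>1$. Since $N\asymp n/\log\log n$, $N'\asymp n'$ and $\lambda\asymp\log n$, these inequalities give
\begin{equation}\label{small}
K^{-s}+\frac{\lambda K}{N}+\sqrt{\frac\lambda N}=o(\varrho),\qquad r=o(\varrho^2).
\end{equation}
(For $s>1$, the term $\lambda K/N$ is controlled by the fact that $K/n$ is smaller than $\rho$ by a power of $n$.) In particular $K$ is admissible for large $n$. The conclusions of Lemmas \ref{lempos} and \ref{lemnoise} hold for all the words, except with probability $CBN^{-2}\to0$. We work on that event and prove three claims:
\begin{itemize}
\item[(I)] for every word of length $N$ and every path, $\max_k|\mu_{k1}-\mu_{k2}|=o(\varrho)$;
\item[(II)] for every input word of length $N$, some path satisfies $\delta_j=o(\varrho)$;
\item[(III)] for every output word, all paths satisfy $d(P)\le C\delta_j+o(\varrho)$.
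\end{itemize}
All the remainders will be uniform over $\cP(s,L)$. Write $\eta=\eta_X$ for an output word and $\eta=\eta_Y$ for an input word.

\medskip
\noindent\emph{The case $s\le1$.}
Let $v$ and $v^*$ be the maps given by Lemma \ref{lempos} for the word and for the reference. If $k$ is in block $b$ and $t\in I_k$, then $t+j_b/K\in I_{\pi(k)}$, and therefore
\begin{equation}\label{mu}
\mu_{ki}=\eta(v(t))-\eta_Y\big(v^*(t+j_b/K)\big)+O(K^{-s}),\qquad i=1,2 .
\end{equation}
This proves (I).

For (II), let $\tau=(v^*)^{-1}\circ v$, so that $|\tau'-1|\le2/(q-1)\le3/q$. The function $D(t)=K(\tau(t)-t)$ vanishes at $0$ and $1$, and it varies by at most $3$ on each interval $[(b-1)/R,b/R]$. Put $j_1=j_R=0$, and $j_b=\lfloor D(b/R)\rfloor$ for $1<b<R$. Then $|j_b-D|\le4$ on the $b$th interval. Taking the common endpoint of two consecutive intervals shows that $|j_{b+1}-j_b|\le8$, so $j$ is a path. Moreover $v^*(t+j_b/K)=v(t)+O(1/K)$. By (\ref{mu}) with $\eta=\eta_Y$, we get $\delta_j\le CK^{-s}$.

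For (III), take any path and put $j_0=0$. Let $\tau_j$ interpolate linearly the values $\tau_j(b/R)=b/R+j_b/K$, $0\le b\le R$. Then $|\tau_j'-1|\le8/q\le1/2$, so $\tau_j$ is an increasing bijection of $[0,1]$. Also $|\tau_j(t)-t-j_b/K|\le8/K$ on the $b$th interval. With $w=v^*\circ\tau_j$, (\ref{mu}) gives
\[
\|\eta_X\circ v-\eta_Y\circ w\|_1\le\sqrt2\,\delta_j+CK^{-s}.
\]
If $R=1$, then $v$ and $w$ are the identity. If $R>1$, then $q>m/(2\lambda)$, and $\|v'-w'\|_1\le C/q\le C\lambda K/N$. Lemma \ref{lemd} and (\ref{small}) now give (III).

\medskip
\noindent\emph{The case $s>1$.}
Here $K^2\lambda\le N$ for large $n$, so $R=1$ and the only path is $j=0$. Let $\Pi$ be the operator that replaces a function by its mean on each $I_k$. The functions $\eta_X,\eta_Y$ are Lipschitz. By Lemma \ref{lempos}(i), $\mu_{k1}$ and $\mu_{k2}$ are thus both within $C\sqrt{\lambda/N}$ of the value of $\Pi(\eta-\eta_Y)$ on $I_k$. This proves (I) and (II).

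For (III) we use a known property of histograms (compare \cite{ing,ac}):
\begin{equation}\label{hist}
\|f\|_1\le C\big(\|\Pi f\|_1+K^{-s}\|f\|_s\big).
\end{equation}
To see it, let $I$ be a union of $s_0+1$ consecutive intervals $I_k$. A polynomial of degree at most $s_0$ with zero mean on each of them has $s_0+1$ roots, so it vanishes. By equivalence of norms and scaling, every polynomial $f_0$ of degree at most $s_0$ satisfies $\|f_0\|_{L^1(I)}\le C\|\Pi f_0\|_{L^1(I)}$. Apply this to a Taylor polynomial of $f$, which is within $CK^{-s}\|f\|_s$ of $f$ on $I$. Then cover $[0,1]$ by such sets $I$, using each $I_k$ at most twice. This gives (\ref{hist}). By Lemma \ref{lemd} with $v=w$ the identity,
\[
d(P)\le\|\eta_X-\eta_Y\|_1\le C\big(\delta_0+\sqrt{\lambda/N}+K^{-s}\big),
\]
which is (III).

\medskip
\noindent\emph{Conclusion.}
We have $K^{-1}\sum_k\mu_{k1}\mu_{k2}=\delta_j^2-(2K)^{-1}\sum_k(\mu_{k1}-\mu_{k2})^2$. Lemma \ref{lemnoise}, (\ref{small}) and (I) give, for all paths,
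\[
\tfrac12\delta_j^2-o(\varrho^2)\le\Delta_j\le\tfrac32\delta_j^2+o(\varrho^2).
\]
By (II), $\max_iT_K(e^Y_i)\le o(\varrho^2)$. If $d(P)\ge\varrho$, then (III) gives $\min_iT_K(e^X_i)\ge c\varrho^2$ for large $n$. So (\ref{rule2}) holds.
\end{proof}

\begin{rem}
The proof uses $(A_2)$ only through the bounds on $\|\eta_X\|_s$ and $\|\eta_Y\|_s$. Both the test and $d(P)$ are unchanged by separate increasing changes of scale of the inputs and of the outputs. Part b thus applies to positive densities on arbitrary intervals, bounded or not, provided $\eta_X$ and $\eta_Y$ are $s$-smooth.
\end{rem}

\subsection{Optimality of the rate}

We now let both output samples have size $n$ and, in Case 2, both input samples have size $n'\ge n$. In Case 1 a test may depend in any way on $F_Y$ and $F_{\tilde Y}$, and we put $n'=\infty$.

\begin{prop}\label{lower}
Let $s>0$ and $L>1$. In either case, consider any sequence of tests, possibly randomized, that reject with probability at most $\alpha$ at every $P\in\cP(s,L)$ satisfying $H_0$. Then
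\[
\limsup_{n\to\infty}\ \inf\big\{\Pp(\text{the test rejects}):\ P\in\cP(s,L),\ d(P)\ge\rho(\log n)^{-7}\big\}\le\alpha .
\]
\end{prop}

\begin{proof}
Replace the samples by independent Poisson processes, with intensities $\nu f$ for the outputs and $\nu'f$ for the inputs, where $\nu=2n$ and $\nu'=2n'$. Samples of the original sizes can be extracted from them, except with a probability that tends to zero uniformly in $P$. It is thus enough to find two priors on $\cP(s,L)$ with the following properties. The first is carried by $H_0$. Under the second, $d(P)\ge\rho(\log n)^{-7}$ with probability tending to one. The total variation distance between the two mixtures of Poisson laws tends to zero.

For a homogeneous Poisson process of intensity $\nu$ on an interval and a bounded complex function $a$, put $\cE(a)=e^{-\nu\int a}\prod_x(1+a(x))$, the product being over the points of the process. For real $a>-1$ this is the likelihood ratio of the intensity $\nu(1+a)$. The formula for the generating functional of a Poisson process gives
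\begin{equation}\label{poi}
\E\big[\cE(a_1)\overline{\cE(a_2)}\big]=\exp\Big(\nu\int a_1\overline{a_2}\Big).
\end{equation}

\medskip
\noindent\emph{Step 1: the first term of $\rho$.}
This is Ingster's argument \cite{ing}. Let $K=\lceil n^{2/(4s+1)}\rceil$ and $\epsilon=K^{-s}/\log n$. Fix a nonzero smooth function $\psi_0$ with compact support in $(0,1)$ and zero integral. Let $X,Y,\tilde Y$ be uniform. Under the first prior $\tilde X$ is uniform too. Under the second it has density $1+\epsilon\sum_{i\le K}\omega_i\psi_0(Kx-i+1)$, with independent fair signs $\omega_i$. For large $n$ these laws are in $\cP(s,L)$. Since $\gamma(Y)$ and $\gamma(\tilde Y)$ have the same law, $d(P)\ge\TV(X,\tilde X)\ge c\epsilon$. By (\ref{poi}), the second moment of the likelihood ratio of the mixture is
\[
\cosh^K\big(\nu\epsilon^2\|\psi_0\|_2^2/K\big)\le\exp(Cn^2\epsilon^4/K)\longrightarrow1 .
\]
This settles the values of $n$ for which the first term of (\ref{rate}) is the largest. That is always so if $s\ge3/4$. From now on $s<3/4$, and we treat the other two terms.

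\medskip
\noindent\emph{Step 2: the priors.}
Put $p=\lceil2\log_2n\rceil$ and
\[
\bar h=\max\{n^{-\frac1{s+1}},(n^2n')^{-\frac1{4s+3}}\},\qquad h=\bar h\,p^{-\frac4{4s+3}},\qquad\epsilon=c_0h^s,
\]
with $c_0>0$ small. Since $\bar h\le n^{-3/(4s+3)}$ and $s<3/4$, we have $np^2h^2\to0$. Also $nh\to\infty$. Cut $[0,1]$ into $R=\lfloor1/(np^2h^2)\rfloor$ blocks of length $\ell=1/R\sim np^2h^2$. In the middle half of block $b$, place $Q=\lfloor\ell/(8p^2h)\rfloor$ disjoint cells of length $4p^2h$, with centres $x_{b1},\dots,x_{bQ}$. Then $Q\to\infty$ and $RQ\asymp1/(p^2h)$. Define
\[
\beta(u)=\cos^{2p}\Big(\frac{\pi u}{2p^2}\Big)\mathbf 1_{\{|u|\le p^2\}},\qquad\psi(u)=\beta(u)\cos(\pi u).
\]
The function $\beta$ is of class $C^{2p-1}$. On $[-p^2,p^2]$ it is a convex combination of the functions $e^{\mathrm i\pi lu/p^2}$ with $|l|\le p$. Consequently $\int\psi=0$ and
\begin{equation}\label{beta}
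\sup|\beta^{(l)}|\le(\pi/p)^l,\qquad0\le l\le p .
\end{equation}
Fix a smooth function $\Psi$ with compact support in $(0,1)$, equal to $1$ on $[1/5,4/5]$, and put $\Psi_b(x)=\Psi(x/\ell-b+1)$. Draw independent variables $J_b$ and $\zeta_{bi}$. Each $J_b$ is binomial $(p,1/2)$. Each $\zeta_{bi}$ equals $2$ with probability $1/3$ and $-1$ with probability $2/3$, so it has mean zero. Set
\[
\phi(x)=\epsilon\sum_{b,i}\zeta_{bi}\,\psi\Big(\frac{x-x_{bi}}h\Big),\qquad G(x)=x+h\sum_bJ_b\Psi_b(x).
\]
For $\sigma\in\{+1,-1\}$, the prior with sign $\sigma$ is given by
\[
f_Y=1,\qquad f_{\tilde Y}=1+\phi,\qquad f_X=G',\qquad f_{\tilde X}=G'\,(1+\sigma\,\phi\circ G).
\]
Both the supremum and the H\"older constant of order $s$ of $G'-1$ are at most
\[
Cph\,\ell^{-1-s}\le Cn^{-1-s}h^{-1-2s}\le Cp^2n^{-s^2/(1+s)}\longrightarrow0 .
\]
Hence $G$ is an increasing bijection that maps each block onto itself, and the four functions are probability densities. On the cells of block $b$, $G$ is the translation by $J_bh$. Since $J_b\le p$, each bump of $\phi\circ G$ stays inside its cell. Writing $u_i=(x-x_{bi})/h$, we get on block $b$
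\begin{equation}\label{form}
f_X=1+J_bh\Psi_b',\qquad
f_{\tilde X}=1+J_bh\Psi_b'+\sigma(-1)^{J_b}\,\epsilon\sum_i\zeta_{bi}\,\beta(u_i+J_b)\cos(\pi u_i).
\end{equation}
As $\psi$ and $\psi'$ are bounded uniformly in $p$, the bumps add at most $Cc_0$ to the H\"older norms. So both priors are carried by $\cP(s,L)$ when $c_0$ is small and $n$ is large. For $\sigma=+1$, $H_0$ holds with $g=\tilde g=G^{-1}$.

\medskip
\noindent\emph{Step 3: the second prior is far from $H_0$.}
Let $\sigma=-1$ and $\theta=1/(4p^3)$. The function $\psi$ can be negative only where $|u|>1/2$. Hence
\[
\psi\ge-\beta(1/2)\ge-e^{-\pi^2/(16p^3)}\ge-(1-\theta).
\]
It follows that $\phi\ge-2\epsilon(1-\theta)$, that is, $f_{\tilde Y}\ge\kappa f_Y$ with $\kappa=1-2\epsilon(1-\theta)\in(0,1)$. Let $A=\{f_{\tilde X}<\kappa f_X\}$. For every $\gamma$ we have $\kappa\Pp(\gamma(Y)\in A)-\Pp(\gamma(\tilde Y)\in A)\le0$. Therefore
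\[
d(P)\ge\kappa\Pp(X\in A)-\Pp(\tilde X\in A)=\int\big(\phi-2\epsilon(1-\theta)\big)_+ .
\]
By (\ref{beta}), $\psi(u)\ge1-\pi^2u^2$ for $|u|\le1/\pi$. So each cell with $\zeta_{bi}=2$ contributes at least $c\epsilon h\theta^{3/2}$ to the integral. With probability tending to one, there are at least $RQ/4$ such cells, and then
\[
d(P)\ge c\,\epsilon\,p^{-13/2}\ge c\,\bar h^s\,p^{-\frac{13}2-\frac{4s}{4s+3}} .
\]
Since $4s/(4s+3)<1/2$, this exceeds $\bar h^s(\log n)^{-7}$ for large $n$.

\medskip
\noindent\emph{Step 4: the difference of the mixtures is a finite difference.}
Under each prior the data in different blocks are independent. We fix one block and drop the index $b$ from $J$ and $\zeta$. Let $\mathcal D$ be the input data of the block in Case 2, and the vector $\zeta$ itself in Case 1. Its law does not depend on $\sigma$, and it is independent of $J$. Let $\E_0$ denote expectation when $\mathcal D$ has this law and the two output processes are homogeneous, independent of each other and of $\mathcal D$.

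We extend the dependence on $J$ in (\ref{form}) to complex values by Newton interpolation. With $\nabla\beta(u)=\beta(u+1)-\beta(u)$, put
\[
\beta_z(u)=\sum_{l=0}^p\binom zl\nabla^l\beta(u),\qquad z\in\mathbb C .
\]
This is a polynomial in $z$, equal to $\beta(u+z)$ for $z=0,1,\dots,p$, and it vanishes for $|u|\ge2p^2$. For $|z|\le2p$, (\ref{beta}) gives
\begin{equation}\label{betaz}
|\beta_z(u)|\le\sum_{l=0}^p\frac{(3p)^l}{l!}\Big(\frac\pi p\Big)^l\le e^{3\pi}.
\end{equation}
For $\omega=\pm1$, define
\[
\Lambda(z,\omega)=\sum_\zeta\Pp(\zeta\mid\mathcal D)\ \cE_X\big(zh\Psi_b'\big)\ \cE_{\tilde X}\Big(zh\Psi_b'+\omega\epsilon\sum_i\zeta_i\beta_z(u_i)\cos(\pi u_i)\Big),
\]
where the subscript indicates which output process is used. For fixed data this is an entire function of $z$. By (\ref{form}), the mixture with sign $\sigma$ has density $\Lambda_\sigma=2^{-p}\sum_{l=0}^p\binom pl\Lambda(l,\sigma(-1)^l)$. With $\Phi(z)=\Lambda(z,+1)-\Lambda(z,-1)$, the residue theorem gives
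\[
\Lambda_{+1}-\Lambda_{-1}=2^{-p}\sum_{l=0}^p\binom pl(-1)^l\Phi(l)
=\frac{(-1)^p\,2^{-p}\,p!}{2\pi\mathrm i}\oint_{|z|=2p}\frac{\Phi(z)\,dz}{z(z-1)\cdots(z-p)} .
\]
On the contour the denominator has modulus at least $2p\cdot p^p\ge2p\cdot p!$. Hence
\begin{equation}\label{diff}
\E_0|\Lambda_{+1}-\Lambda_{-1}|\le2^{1-p}\sup_{|z|=2p,\ \omega=\pm1}\big(\E_0|\Lambda(z,\omega)|^2\big)^{1/2}.
\end{equation}

\medskip
\noindent\emph{Step 5: the second moment.}
Let $\zeta,\zeta'$ be two conditionally independent draws from $\Pp(\cdot\mid\mathcal D)$. The pairs $(\zeta_i,\zeta_i')$ are i.i.d., because the cells are disjoint. Moreover $\Psi_b'$ vanishes on the cells. By (\ref{poi}),
\[
\E_0|\Lambda(z,\omega)|^2=\exp\Big(2\nu|z|^2h^2\int(\Psi_b')^2\Big)\,\big(\E\,e^{x\zeta_1\zeta_1'}\big)^Q,
\qquad x=\nu\epsilon^2h\int|\beta_z(u)|^2\cos^2(\pi u)\,du .
\]
The first factor is at most $\exp(Cnp^2h^2/\ell)\le C$. By (\ref{betaz}), $0\le x\le Cn\epsilon^2p^2h$. We claim that
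\begin{equation}\label{mgf}
\E\,e^{x\zeta_1\zeta_1'}\le\exp\big(Cx\min\{1,\ n'\epsilon^2p^2h\}\big).
\end{equation}
The bound $e^{4x}$ is obvious, and it suffices in Case 1. In Case 2, let $\mathsf p_2$ and $\mathsf p_{-1}$ be the densities of the $\tilde Y$-process in the first cell, given $\zeta_1=2$ and $\zeta_1=-1$. Then
\[
\E\zeta_1\zeta_1'=\E\big(\E[\zeta_1\mid\mathcal D]\big)^2
=\frac49\int\frac{(\mathsf p_2-\mathsf p_{-1})^2}{\frac13\mathsf p_2+\frac23\mathsf p_{-1}}
\le\frac83\int\big(\sqrt{\mathsf p_2}-\sqrt{\mathsf p_{-1}}\big)^2\le Cn'\epsilon^2p^2h .
\]
The last step holds because the squared Hellinger distance between two Poisson laws is at most that between their intensities. Since $\zeta_1\zeta_1'\in[-2,4]$, Hoeffding's lemma gives $\E e^{x\zeta_1\zeta_1'}\le\exp(x\,\E\zeta_1\zeta_1'+5x^2)$. As $n\le n'$, (\ref{mgf}) follows.

Now $Qp^2h\le\ell\le Cnp^2h^2$, so
\[
\big(\E\,e^{x\zeta_1\zeta_1'}\big)^Q\le\exp\Big(C\min\big\{n^2p^2h^{2s+2},\ n^2n'p^4h^{4s+3}\big\}\Big).
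\]
If $\bar h=n^{-1/(s+1)}$, the first entry of the minimum equals $p^{-2/(4s+3)}\le1$. Otherwise the second entry equals $1$. The second moment is thus bounded, and (\ref{diff}) is at most $C2^{-p}\le Cn^{-2}$. There are $R\le n$ independent blocks, so the two mixtures are at total variation distance at most $C/n$.
\end{proof}

\begin{rem}
In Case 1 the bound is a worst case over the known input laws. For particular inputs the problem can be easier. If $F_Y=F_{\tilde Y}$, for instance, $H_0$ reduces to the ordinary two-sample hypothesis $F_X=F_{\tilde X}$.
\end{rem}

\section{Examples and discussion}

\subsection{An alternative below the root-$n$ scale}

Let $X,Y,\tilde Y$ be uniform on $[0,1]$, and let $\tilde X$ have density $1+h\cos(2\pi x/h)$, where $1/h=\lfloor n^{2/5}/(\pi\log n)\rfloor$. For large $n$, $P\in\cP(1,2\pi)$ and $d(P)\ge\TV(X,\tilde X)=h/\pi\ge\rho\log n$. By Proposition \ref{power}, the power of our test tends to one in both cases. Yet
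\[
\sup_y|g(y)-\tilde g(y)|=\frac{h^2}{2\pi}=O\big(n^{-4/5}\log^2n\big).
\]
This is far smaller than the sampling error $n^{-1/2}$ of the estimators used in \cite{bp1}.

\subsection{The cost of unknown input distributions}

Propositions \ref{power} and \ref{lower} give the following minimax rates, up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
 & $0<s<1/2$ & $1/2\le s<3/4$ & $s\ge3/4$\\
\hline
Case 1 & $n^{-s/(s+1)}$ & $n^{-2s/(4s+1)}$ & $n^{-2s/(4s+1)}$\\
\hline
Case 2, $n'=n$ & $n^{-3s/(4s+3)}$ & $n^{-3s/(4s+3)}$ & $n^{-2s/(4s+1)}$\\
\hline
\end{tabular}
\end{center}
In the simulations of \cite{bp1}, knowledge of the input laws improved the power mainly in small samples. For differentiable densities, as assumed there, this knowledge does not change the exponent. For $s<3/4$ it does. By (\ref{rate}), Case 2 reaches the exponent of Case 1 exactly when $n'$ is at least of order $n^{(2s+1)/(s+1)}$ for $s\le1/2$, and of order $n^{4/(4s+1)}$ for $1/2\le s\le3/4$, up to factors $n^{o(1)}$.

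\subsection{Open points}

The exponents are exact, but our two bounds differ by a factor $(\log n)^8$, and the exact logarithmic order remains open. We do not claim to match the power of the pointwise test of \cite{bp1} when $g(y)-\tilde g(y)$ is of exact order $n^{-1/2}$ at a point $y$ known in advance. The constants in the test were chosen to keep the proofs short, and we have not studied its numerical performance. Finally, the samples are assumed independent, so repeated measurements on the same individuals are not covered.

\end{document}
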